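\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[2]{\par\smallskip\noindent
  \underline{\textbf{Part #1 (#2):}}}

\title{\LARGE \bf Polynomial Approximation of Value Functions\\
by a Single Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a finite horizon Optimal Control Problem (OCP) with Lipschitz data and
compact state and input sets, and a set of initial states from which no input
violates the state constraint. Jones and Peet proved that on this set the value
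function is a limit, uniformly and in $W^{1,p}$ for $p<\infty$, of strict
polynomial sub-solutions of the Hamilton-Jacobi-Bellman (HJB) equation. For
polynomial data they deduced that a sequence of Sum-Of-Squares (SOS) problems
recovers the value function in the $L^1$ norm. We give a short proof of both
statements. The sub-solutions come from one formula: the convolution of an
extension of the value function with Landau's polynomial kernel, minus an affine
function of time. No viscosity solutions, intermediate smooth approximation,
partition of unity or polynomial density theorem are used. We also shorten the
proof of the accompanying performance bound for controllers built from a $C^1$
candidate value function of a state unconstrained OCP.
\end{abstract}

\section{Introduction}
To each initial condition $(x_0,t_0)$ we attach the Optimal Control Problem
(OCP)
\begin{align}\label{eq:ocp}
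V(x_0,t_0):=\inf_{\mbf u,x}\ &\int_{t_0}^T c(x(t),\mbf u(t),t)\,dt+g(x(T))\\
\text{subject to: }\ &\dot x(t)=f(x(t),\mbf u(t)),\quad
(x(t),\mbf u(t))\in\Omega\times U,\quad x(t_0)=x_0.\nonumber
\end{align}
The optimal cost $V$ is the Value Function (VF). It can rarely be computed, but
it is bounded below by any sub-solution of the Hamilton-Jacobi-Bellman (HJB)
equation, that is, by any $C^1$ function $J$ with
\begin{equation}\label{eq:diss}
\nabla_tJ(x,t)+c(x,u,t)+\nabla_xJ(x,t)^Tf(x,u)\ge0,\qquad J(x,T)\le g(x)
\end{equation}
for all $(x,u,t)\in\Omega\times U\times[0,T]$. These inequalities are linear in
$J$, so polynomial sub-solutions can be sought by Sum-Of-Squares (SOS)
programming.

The main result of Jones and Peet~\cite{JP} says that nothing is lost in the
limit. Suppose the data are Lipschitz, $\Omega$ and $U$ are compact, and no
trajectory from $\Lambda\subseteq\Omega$ leaves $\Omega$ by time $T$. Then
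polynomial sub-solutions approximate $V$ on $\Lambda\times[0,T]$, uniformly and
in $W^{1,p}$ for $p<\infty$~\cite[Thm.~3]{JP}. For polynomial data it follows
that the solutions of the SOS problems converge to $V$ in
$L^1$~\cite[Prop.~5]{JP}. A second result bounds the loss of a controller built
from an approximate VF~\cite[Thm.~4]{JP}. We ask two questions about the proofs.
\begin{enumerate}[label={\bfseries Q\arabic*:},leftmargin=*]
\item Can the polynomial sub-solutions be written down directly from the VF?
\item Can the performance bound be proved directly from the definition of the
VF?
\end{enumerate}

\subsection{\textbf{Q1}: From A Lipschitz VF To Polynomial Sub-Solutions}
The obstacle is that~\eqref{eq:diss} constrains a gradient at every point, while
$V$ is in general only Lipschitz and so is not a $C^1$ limit of polynomials. If
$V$ is assumed to have a Lipschitz gradient the obstacle disappears, and
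convergence rates are known~\cite{KHJ,STL}. Otherwise there are two established
routes.

The first is duality with occupation measures~\cite{LHPT,HP}. It allows active
state constraints when there is no relaxation gap. However, it rests on Vinter's
theorem~\cite{Vinter} that the linear program over measures has the value of the
relaxed OCP, and it does not address convergence of gradients.

The second route, taken in~\cite{JP}, is to smooth first and approximate
afterwards. One shows that $V$ is a viscosity solution, passes to an inequality
that holds almost everywhere, mollifies on compact sets, glues the pieces with a
partition of unity, and finally invokes the density of polynomials in $C^1$. A
related existence result for reachability appears in~\cite{XFZ}. The smoothing
step comes from converse Lyapunov theory~\cite{Wilson,LSW}, and Krylov's shaking
of the coefficients~\cite{Krylov} is an alternative to it. The gluing can be
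avoided by enlarging the domain. Even then two successive approximations remain,
the second supplied by a theorem that needs a proof of its own.

We answer \textbf{Q1} with one approximation. Lemma~\ref{lem:W} extends $V$ to a
function whose one-sided derivatives at \emph{any} point $y$ satisfy the HJB
inequality, with coefficients frozen at a point $z\in\Omega\times[0,T]$, up to
an error $C|y-z|$. This estimate can be averaged over $y$ against any
probability density, at a cost proportional to its first moment. The density
need not have small support, so on the support of the extension it can be a
polynomial. The average is then already the polynomial we want. Derivatives
defined almost everywhere are used only for the Sobolev estimate, whose
statement involves them, and play no part in the convergence of the SOS
problems.

The ingredients are classical. The kernel is the one from Landau's proof of the
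Weierstrass theorem~\cite{Landau}, and polynomial kernels are familiar in the
analysis of static SOS problems~\cite{dKHL}. Freezing the coefficients is the
idea behind the smoothing arguments of~\cite{Wilson,LSW,JP}. A Lipschitz
extension of the vector field is used in~\cite{XFZ}, and the affine correction
in time in~\cite{KHJ,JP}. As in~\cite{JP}, SOS certificates come from Putinar's
Positivstellensatz. What we add is the combination that makes the other steps
unnecessary, which we have not seen elsewhere.

\subsection{\textbf{Q2}: Performance Of Controllers Built From Approximate VFs}
For state unconstrained OCPs, \cite[Thm.~4]{JP} bounds the loss of the
controller built from $J\in C^2$ by a multiple of $\norm{J-V}_{W^{1,\infty}}$.
The proof constructs a modified OCP whose VF is $J$, and then uses the viscosity
property of $V$ to bound the HJB residual of $J$ from both sides. The same plan
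is followed in~\cite{JP25}, which also treats certain nonsmooth $J$ that we do
not consider. We answer \textbf{Q2} in Section~\ref{sec:perf} by the classical
verification argument. It needs only an upper bound on the residual, applies to
$J\in C^1$, and gives a constant no larger than that of~\cite{JP}.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm and $\mu$ for Lebesgue measure. The
polynomials of degree at most $d$ form the set $\mcl P_d$, and those among them
that are sums of squares form $\Sigma^d$. As in~\cite{JP}, the $W^{1,\infty}$
norm is the sum of the $L^\infty$ norms of a function and of its first partial
derivatives. State and time are grouped as $z=(x,t)$, and we set
\[
K:=\Omega\times[0,T],\qquad F(z,u):=(f(x,u),1),\qquad c(z,u):=c(x,u,t),\qquad
H_J(z,u):=\nabla J(z)^TF(z,u)+c(z,u).
\]
The first inequality of~\eqref{eq:diss} thus reads $H_J\ge0$ on $K\times U$. For
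a locally Lipschitz function $W$, the lower Dini derivative
\[
DW(y;v):=\liminf_{h\downarrow0}\frac{W(y+hv)-W(y)}{h}
\]
is finite at every point. If $W$ is $\ell$-Lipschitz then so is
$v\mapsto DW(y;v)$, and $DW(y;0)=0$.

\section{Optimal Control Problems}
An input is a measurable function $\mbf u:[t_0,T]\to U$. It is \emph{admissible}
at $(x_0,t_0)$ if the differential equation in~\eqref{eq:ocp} has an absolutely
continuous solution $x:[t_0,T]\to\Omega$ with $x(t_0)=x_0$. If no input is
admissible then $V(x_0,t_0)=\infty$.

\begin{defn}
We write $\{c,g,f,\Omega,U,T\}\in\mcl M_{Lip}$ if $T>0$, $\Omega\subset\R^n$ is
nonempty and bounded, $U\subset\R^m$ is nonempty and compact, and $c$, $g$, $f$
are Lipschitz on $\Omega\times U\times[0,T]$, $\Omega$, $\Omega\times U$
respectively.
\end{defn}

This covers locally Lipschitz data on a compact set $\Omega$, the setting of the
convergence proofs in~\cite{JP}. Compactness of $\Omega$ is invoked there within
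the proofs, and Example~\ref{ex:bounded} shows that boundedness cannot be
omitted. We approximate $V$ over a measurable set $\Lambda\subseteq\Omega$ such
that
\begin{equation}\label{eq:reach}
\text{every input is admissible at }(x_0,0)\text{ for every }x_0\in\Lambda.
\end{equation}
Since $f$ does not depend on time, every input is then admissible at every point
of $\Lambda\times[0,T]$. In~\cite{JP}, where the locally Lipschitz dynamics are
also run outside $\Omega$, the hypothesis is that the set reachable from
$\Lambda$ within time $T$ lies in $\Omega$. This implies~\eqref{eq:reach},
because a solution confined to a bounded set cannot blow up.

Following~\cite{JP}, we call a $C^1$ function \emph{dissipative} if it
satisfies~\eqref{eq:diss}. The next fact is standard.

\begin{prop}\label{prop:sub}
If $J$ is dissipative then $J\le V$ on $K$.
\end{prop}
\begin{proof}
Along an admissible trajectory $\frac{d}{dt}J+c=H_J\ge0$. Integration gives
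$J(x_0,t_0)\le\int_{t_0}^Tc\,dt+g(x(T))$. Now take the infimum.
\end{proof}

\section{One Convolution Gives Dissipative Polynomials That Converge To The VF}
The construction has two steps.
\begin{enumerate}[label=(\Alph*)]
\item Lemma~\ref{lem:W} extends the VF to a compactly supported function that
obeys one inequality on all of $\R^{n+1}$.
\item Theorem~\ref{thm:main} averages this inequality against a polynomial
kernel.
\end{enumerate}

\subsection{The VF Has An Extension That Satisfies A Global Inequality}

\begin{lem}\label{lem:W}
Let $\{c,g,f,\Omega,U,T\}\in\mcl M_{Lip}$ and let $\Lambda$
satisfy~\eqref{eq:reach}. There are a constant $C>0$ and a compactly supported
$C$-Lipschitz function $W:\R^{n+1}\to\R$ such that $W=V$ on
$\Lambda\times[0,T]$, $W(\cdot,T)=g$ on $\Omega$, and
\begin{equation}\label{eq:key}
DW(y;F(z,u))+c(z,u)\ge-C|y-z|\qquad
\text{for all }y\in\R^{n+1},\ z\in K,\ u\in U.
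\end{equation}
\end{lem}
\begin{proof}
Extend $c$, $g$ and the components of $f$ to bounded Lipschitz functions on the
whole space (see the Appendix). Let $L>0$ bound $|c|$, $|g|$, $|f|$ and the
Lipschitz constants of $c$, $g$, $f$. For $t\le T$, let $V_0(x,t)$ be the
VF~\eqref{eq:ocp} of the extended data with no state constraint. For $t\ge T$,
set
\[
V_0(x,t):=g(x)+(L+L^2)(t-T).
\]
Both definitions give $V_0(\cdot,T)=g$. By~\eqref{eq:reach} and uniqueness of
solutions, trajectories from $\Lambda\times[0,T]$ stay in $\Omega$ up to time
$T$. Hence $V_0=V$ on $\Lambda\times[0,T]$.

\proofpart{1}{$V_0$ is locally Lipschitz}
Fix a measurable $\mbf u:\R\to U$ and $t_1,t_2\le T$. By Gronwall's inequality,
the solutions through $(x_1,t_1)$ and $(x_2,t_2)$ differ on $[t_1,T]$ by at most
$\Delta:=e^{L(T-t_1)}(|x_1-x_2|+L|t_1-t_2|)$. Their costs therefore differ by at
most $L|t_1-t_2|+L(1+T-t_1)\Delta$. This bound does not depend on $\mbf u$, so
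it passes to the infima. On $t\ge T$ the claim is clear from the formula.

\proofpart{2}{the inequality without freezing}
We claim that
\begin{equation}\label{eq:dini}
DV_0(y;F(y,u))+c(y,u)\ge0\qquad\text{for all }y=(x,t)\in\R^{n+1},\ u\in U.
\end{equation}
If $t\ge T$, each difference quotient is at least $(L+L^2)-L|f(x,u)|\ge L$, and
$L\ge-c(y,u)$. If $t<T$, hold the input at $u$ for a time $h<T-t$. This costs
$hc(y,u)+O(h^2)$ and leads to the point $y+hF(y,u)+O(h^2)$, from which any input
may follow. By Part~1,
\[
V_0(y)\le hc(y,u)+V_0(y+hF(y,u))+O(h^2),
\]
which gives~\eqref{eq:dini}.

\proofpart{3}{cutting off}
Let $W:=\chi V_0$, where
$\chi(y):=\min\{1,\max\{0,2-\operatorname{dist}(y,K)\}\}$. Then $W=V_0$ on $K$,
and $W$ has compact support and some Lipschitz constant $\ell$. Put
$C:=\ell(L+1)+L$. If $|y-z|\ge1$, then~\eqref{eq:key} holds because its left
side is at least $-C$. If $|y-z|<1$, then $W=V_0$ near $y$, so $W$
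satisfies~\eqref{eq:dini} at $y$. Replacing $F(y,u)$ and $c(y,u)$ there by
$F(z,u)$ and $c(z,u)$ changes the left side by at most
$(\ell L+L)|y-z|\le C|y-z|$.
\end{proof}

\subsection{Averaging Against Landau's Kernel Gives Dissipative Polynomials}
We can now prove~\cite[Thm.~3]{JP}.

\begin{thm}\label{thm:main}
Let $\{c,g,f,\Omega,U,T\}\in\mcl M_{Lip}$ and let $\Lambda$
satisfy~\eqref{eq:reach}. There are polynomials $V_k\in\mcl P_{2k}$, $k\ge1$,
such that
\begin{gather}
H_{V_k}>0\text{ on }K\times U,\qquad V_k(\cdot,T)<g\text{ on }\Omega,\qquad
V_k\le V\text{ on }K,\label{eq:strict}\\
\sup_{\Lambda\times[0,T]}|V-V_k|=O(k^{-1/2}),\label{eq:unif}\\
\lim_{k\to\infty}\norm{V-V_k}_{W^{1,p}(\Lambda\times[0,T])}=0\quad
\text{for every }1\le p<\infty.\label{eq:sob}
\end{gather}
\end{thm}
\begin{proof}
Take $W$ and $C$ from Lemma~\ref{lem:W}, and let $R$ exceed the diameter of
$K\cup\operatorname{supp}W$. Let $\kappa_k$ be the probability density on
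$\R^{n+1}$ equal to $a_k(R^2-|\xi|^2)^k$ for $|\xi|\le R$ and to zero elsewhere.
Define
\begin{equation}\label{eq:formula}
\begin{gathered}
\delta_k:=\int|\xi|\,\kappa_k(\xi)\,d\xi,\qquad
Q_k(z):=a_k\int\big(R^2-|y-z|^2\big)^k\,W(y)\,dy,\\
V_k(x,t):=Q_k(x,t)-2C\delta_k(1+T-t).
\end{gathered}
\end{equation}
Expanding the power shows that $Q_k,V_k\in\mcl P_{2k}$. By the choice of $R$,
\begin{equation}\label{eq:avg}
Q_k(z)=\int\kappa_k(\xi)\,W(z+\xi)\,d\xi\qquad
\text{for all $z$ in a neighborhood of $K$.}
\end{equation}
The vector field $(R^2-|\xi|^2)^{k+1}\xi$ vanishes on the sphere $|\xi|=R$, so
its divergence, $\big((n+1)R^2-(2k+n+3)|\xi|^2\big)(R^2-|\xi|^2)^k$, has
integral zero over the ball. With the Cauchy-Schwarz inequality this gives
\begin{equation}\label{eq:moment}
0<\delta_k^2\le\int|\xi|^2\kappa_k(\xi)\,d\xi=\frac{(n+1)R^2}{2k+n+3}.
\end{equation}

\proofpart{1}{dissipativity and uniform convergence}
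Fix $(z,u)\in K\times U$ and let $v:=F(z,u)$. Then
\[
H_{Q_k}(z,u)=\lim_{h\downarrow0}\int\kappa_k(\xi)
\left(\frac{W(z+\xi+hv)-W(z+\xi)}{h}+c(z,u)\right)d\xi\ \ge\ -C\delta_k .
\]
The equality is~\eqref{eq:avg}. The inequality is Fatou's lemma, which applies
because the difference quotients are bounded, followed by~\eqref{eq:key} with
$y=z+\xi$. Since $W$ is $C$-Lipschitz, \eqref{eq:avg} also gives
$|Q_k-W|\le C\delta_k$ on $K$. After the correction in~\eqref{eq:formula} these
bounds become
\[
H_{V_k}\ge C\delta_k\text{ on }K\times U,\qquad
V_k(\cdot,T)\le g-C\delta_k\text{ on }\Omega,\qquad
|V_k-W|\le(2T+3)C\delta_k\text{ on }K.
\]
Together with Prop.~\ref{prop:sub} and~\eqref{eq:moment}, this
proves~\eqref{eq:strict} and~\eqref{eq:unif}.

\proofpart{2}{convergence of gradients}
The weak gradient $\nabla W$ is bounded and compactly supported. Hence
$\omega(\xi):=\norm{\nabla W(\cdot+\xi)-\nabla W}_{L^p(\R^{n+1})}$ is bounded
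and tends to $0$ with $\xi$. For each $\eps>0$ there is thus a constant $B_\eps$
with $\omega(\xi)\le\eps+B_\eps|\xi|$ for all $\xi$.
Differentiating~\eqref{eq:avg} and applying Minkowski's inequality,
\[
\norm{\nabla Q_k-\nabla W}_{L^p(\Lambda\times[0,T])}
\le\int\kappa_k(\xi)\,\omega(\xi)\,d\xi\le\eps+B_\eps\delta_k .
\]
So the left side tends to $0$. Since $|\nabla V_k-\nabla Q_k|=2C\delta_k$ and
$\Lambda$ is bounded, this and~\eqref{eq:unif} give~\eqref{eq:sob}.
\end{proof}

\section{The Solutions Of The SOS Problems Converge To The VF}

\begin{defn}
We write $\{c,g,f,\Omega,U,T\}\in\mcl M_{Poly}$ if $T>0$, the functions $c,g,f$
are polynomial, and $\Omega=\{h_\Omega\ge0\}$ and $U=\{h_U\ge0\}$ are nonempty
compact sets defined by polynomials $h_\Omega$ and $h_U$.
\end{defn}

Clearly $\mcl M_{Poly}\subset\mcl M_{Lip}$. Put $h_T(t):=t(T-t)$. For a finite
Borel measure $\nu$ on $\Lambda\times[0,T]$ and $d\in\N$, the SOS problem is
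\begin{align}\label{eq:sos}
\rho_d:=\sup_{P\in\mcl P_d}\ &\int P\,d\nu\\
\text{subject to: }\ &g-P(\cdot,T)-s_0h_\Omega\in\Sigma^d,\qquad
H_P-s_1h_\Omega-s_2h_U-s_3h_T\in\Sigma^d,\nonumber
\end{align}
with multipliers $s_0(x)$ and $s_i(x,u,t)$, $i=1,2,3$, in $\Sigma^d$. The problem
in~\cite{JP} is the case $d\nu=w\,dx\,dt$ with $0\le w\in L^1$, and for this
choice the next theorem gives~\cite[Prop.~5]{JP}.

\subsection{The Polynomials Converge In The $L^1$ Norm}

\begin{thm}\label{thm:sos}
Let $\{c,g,f,\Omega,U,T\}\in\mcl M_{Poly}$, let $\Lambda$
satisfy~\eqref{eq:reach}, and let $\nu$ be a finite Borel measure on
$\Lambda\times[0,T]$. Then Problem~\eqref{eq:sos} is feasible for all large $d$,
and $\rho_d\to\int V\,d\nu$. If $P_d$ solves Problem~\eqref{eq:sos}, or is
merely feasible with objective value $\rho_d-o(1)$, then
\[
\lim_{d\to\infty}\int|V-P_d|\,d\nu=0.
\]
\end{thm}
\begin{proof}
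We use Putinar's theorem and the notation $\mcl Q(\cdot)$, both stated in
Theorem~\ref{thm:putinar}. For large $A$, that theorem places $A-|x|^2$,
$A-|u|^2$ and $A-t^2$ in $\mcl Q(h_\Omega)$, $\mcl Q(h_U)$ and $\mcl Q(h_T)$
respectively, each taken in its own variables. Their sum shows that
$\mcl Q(h_\Omega,h_U,h_T)$ also meets the hypothesis of the theorem.

Fix $k$. By~\eqref{eq:strict} and Putinar's theorem,
$g-V_k(\cdot,T)\in\mcl Q(h_\Omega)$ and $H_{V_k}\in\mcl Q(h_\Omega,h_U,h_T)$. So
$V_k$ is feasible for all large $d$. On the other hand every feasible $P$ is
dissipative, so $P\le V$ by Prop.~\ref{prop:sub}. Therefore
\[
\int V_k\,d\nu\le\rho_d\le\int V\,d\nu\qquad\text{for all large }d.
\]
As $k$ is arbitrary, \eqref{eq:unif} gives $\rho_d\to\int V\,d\nu$. Finally,
$\int|V-P_d|\,d\nu=\int V\,d\nu-\int P_d\,d\nu\to0$.
\end{proof}

\subsection{Their Sublevel Sets Converge In Volume}
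The Dirac weight of~\cite[Prop.~6]{JP} is another choice of $\nu$. The passage
from functions to sets is that of~\cite{JP}, which draws on~\cite{Lasserre}.

\begin{cor}
In Theorem~\ref{thm:sos}, let $\nu$ be $n$-dimensional Lebesgue measure on
$\Lambda\times\{s\}$, where $s\in[0,T]$. For every $\gamma\in\R$, the volume of
the symmetric difference of $\{x\in\Lambda:V(x,s)\le\gamma\}$ and
$\{x\in\Lambda:P_d(x,s)\le\gamma\}$ tends to $0$ as $d\to\infty$.
\end{cor}
\begin{proof}
Since $P_d\le V$, this volume is $\nu\{P_d\le\gamma<V\}$. By Markov's inequality
it is at most $\nu\{\gamma<V\le\gamma+\eps\}+\eps^{-1}\int|V-P_d|\,d\nu$ for any
$\eps>0$. Let $d\to\infty$ and then $\eps\downarrow0$.
\end{proof}

\section{An Upper Bound On The HJB Residual Bounds Controller Performance}
\label{sec:perf}
This section is independent of the previous two. It proves~\cite[Thm.~4]{JP},
which assumes $J\in C^2$ and has the constant $2\max\{1,T,TM\}$.

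\begin{thm}\label{thm:perf}
Let $V$ be the VF~\eqref{eq:ocp} with $\Omega=\R^n$, $U$ compact and $c,g,f$
locally Lipschitz. Let $G\subseteq\R^n$ be an open set containing every state
reachable from $x_0$ within time $T$, with
$M:=\max_i\sup_{G\times U}|f_i|<\infty$. Let $J\in C^1(\R^{n+1})$. Suppose
$\mbf u_J$ is admissible at $(x_0,0)$, with trajectory $x_J$, and that
$\mbf u_J(t)$ minimizes $H_J((x_J(t),t),\cdot)$ over $U$ for almost every $t$.
Then
\[
\int_0^Tc(x_J(t),\mbf u_J(t),t)\,dt+g(x_J(T))-V(x_0,0)\le
\max\{2,T,TM\}\,\norm{J-V}_{W^{1,\infty}(G\times[0,T])}.
\]
\end{thm}
\begin{proof}
We may assume the norm is finite. Then $V$ agrees almost everywhere on
$G\times[0,T]$ with a locally Lipschitz function $\tilde V$, which is $V$ itself
if $V$ is continuous. In any case $V$ is upper semicontinuous, by continuous
dependence of solutions on the initial point, so $\tilde V\le V$. Also
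$\tilde V(\cdot,T)=g$, because $V(x',t)\to g(x)$ as $(x',t)\to(x,T)$. With all
norms taken over $G\times[0,T]$, set
\[
E:=\tilde V-J,\qquad
\beta:=\norm{\partial_tE}_\infty+M\sum_{i=1}^n\norm{\partial_{x_i}E}_\infty,
\qquad r(z):=\min_{u\in U}H_J(z,u).
\]

We first show that $r\le\beta$ on $G\times[0,T]$. Since $r$ is continuous, it is
enough to treat points $z=(x,t)$ with $0<t<T$ and $V(z)=\tilde V(z)$. For small
$h>0$, choose a trajectory $z_h(s)=(x_h(s),s)$ from $z$ whose cost is within
$h^2$ of optimal. Then $\int_t^{t+h}c\,ds+\tilde V(z_h(t+h))\le\tilde V(z)+h^2$,
and on $[t,t+h]$ each coordinate of $x_h$ moves by at most $Mh$. Hence
\[
\int_t^{t+h}r(z_h(s))\,ds\le\int_t^{t+h}c\,ds+J(z_h(t+h))-J(z)
\le h^2+E(z)-E(z_h(t+h))\le h^2+\beta h.
\]
Dividing by $h$ and letting $h\downarrow0$ gives $r(z)\le\beta$.

Along $x_J$ we have $\frac{d}{dt}J+c=r$ almost everywhere. The cost of
$\mbf u_J$ is therefore
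\[
J(x_0,0)+\int_0^Tr(x_J(t),t)\,dt+E(x_J(T),T)
\le V(x_0,0)+2\norm{E}_\infty+T\beta,
\]
and $2\norm{E}_\infty+T\beta\le\max\{2,T,TM\}\norm{E}_{W^{1,\infty}}$.
\end{proof}

\section{Examples: What Cannot Be Removed From The Argument}

\begin{ex}[Boundedness of $\Omega$]\label{ex:bounded}
Take $\Omega=\R$, $T=1$, $f(x,u)=x^2$, $c=0$, $g(x)=-x$ and $\Lambda=[0,1/2]$.
Condition~\eqref{eq:reach} holds, but $V(x,0)=-x/(1-x)\to-\infty$ as
$x\uparrow1$. No polynomial lies below $V$ on $K$, so the conclusions of
Theorems~\ref{thm:main} and~\ref{thm:sos} both fail.
\end{ex}

\begin{ex}[A Positivstellensatz]
Let $c(u)$ be a polynomial that is positive on a nonempty compact set
$U=\{h_U\ge0\}$. Take $f=0$, $g=0$, $T=1$, $h_\Omega=1-x^2$, $\Lambda=[-1,1]$ and
$\nu=\mu$, so that $V=(1-t)\min_Uc$. By Theorem~\ref{thm:sos} some feasible $P$
is positive at a point $(x_0,t_0)\in K$. Since $P(x_0,1)\le0$, we have
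$\nabla_tP(x_0,t_1)<0$ for some $t_1\in(0,1)$. Setting $(x,t)=(x_0,t_1)$ in the
second constraint of~\eqref{eq:sos} gives $c\in\mcl Q(h_U)$. Thus
Theorem~\ref{thm:sos} contains Putinar's theorem for one constraint, even when
the dynamics are trivial and the VF is a polynomial.
\end{ex}

\section{Conclusion}
For Lipschitz OCPs with bounded state set and compact input set,
Eq.~\eqref{eq:formula} gives strictly dissipative polynomials that converge to
the VF, uniformly and in $W^{1,p}$ for $p<\infty$, over any set of initial states
satisfying~\eqref{eq:reach}. The proof consists of one inequality,
Eq.~\eqref{eq:key}, and one average of it. For polynomial data, convergence of
the SOS problems and of their sublevel sets then follows from Putinar's theorem.
The rate~\eqref{eq:unif} concerns the degree of the sub-solution only, and we
give no bound on the degrees of its SOS certificates.

\section{Appendix: Standard Results}

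\emph{Lipschitz extension~\cite{McShane}.} A bounded $\ell$-Lipschitz function
$\varphi:S\to\R$ on a nonempty set $S\subset\R^N$ has a bounded $\ell$-Lipschitz
extension to $\R^N$. One is $y\mapsto\inf_{y'\in S}\{\varphi(y')+\ell|y-y'|\}$,
truncated at $\pm\sup_S|\varphi|$.

\emph{Weak derivatives~\cite{EG}.} The following facts are used only
for~\eqref{eq:sob} and Theorem~\ref{thm:perf}. A function is locally in
$W^{1,\infty}$ exactly when it agrees almost everywhere with a locally Lipschitz
function. Weak derivatives commute with convolution, and translation is
continuous in $L^p(\R^N)$ for $1\le p<\infty$. Two Lipschitz functions that agree
on a measurable set have equal gradients almost everywhere on that set. In
particular $\nabla V$ in~\eqref{eq:sob} is unambiguous, and equals $\nabla W$,
even if $\Lambda$ is not open.

\begin{thm}[Putinar's Positivstellensatz~\cite{Putinar}]\label{thm:putinar}
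For polynomials $h_1,\dots,h_j$ on $\R^N$, let $\mcl Q(h_1,\dots,h_j)$ be the set
of polynomials $s_0+\sum_{i=1}^js_ih_i$ in which each $s_i$ is a sum of squares.
Suppose $\{q\ge0\}$ is compact for some $q\in\mcl Q(h_1,\dots,h_j)$. Then every
polynomial that is strictly positive on $\{h_1\ge0,\dots,h_j\ge0\}$ belongs to
$\mcl Q(h_1,\dots,h_j)$.
\end{thm}

\end{document}
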